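# The Gap of Greedy Two-Choice Allocation on the Cycle via Symmetric Edge Dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study greedy allocation on a cycle of $n$ bins, in which each ball picks a uniformly random edge and joins its lighter endpoint. The long-run gap between the largest and smallest loads is conjectured to be of order $\sqrt n$, whereas the general bound of Peres, Talwar and Wieder gives $O(n\log n)$. We prove the conjecture up to a polylogarithmic factor. After any number $m\ge n$ of balls, the expected gap lies between $cR$ and $R\log^C n$, where $R=\min\{(m/n)^{1/4},\sqrt n\}$. Moreover, with high probability all adjacent loads differ by at most $\log^C n$. The analysis treats the greedy rule as gossip with self-centered clipping. Because the two ends of an edge clip by opposite amounts, an extra ball spreads through a symmetric, state-dependent edge dropout, and the bins it affects form an interval with martingale endpoints. A comparison with steeper virtual systems then shows that no edge stays dropped for long.

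## 1 Introduction

Many load-balancing systems can send a job only to one of a few nearby servers. Graphical allocation models this constraint. The bins are the vertices of a graph, each ball arrives at a random edge, and the greedy rule gives it to the less loaded endpoint. Our goal is to determine how unbalanced the loads become when the graph is a cycle.

On the complete graph this is essentially the two-choice process of Azar et al. [3], whose maximum load exceeds the average by only $O(\log\log n)$ for any number of balls [7]. Kenthapadi and Panigrahy [13] introduced the version on graphs. Peres, Talwar and Wieder [14] bounded its long-run gap in terms of edge expansion. Their bound is $O(\log n)$ on expanders but $O(n\log n)$ on the cycle, where simulations indicate order $\sqrt n$. This open problem is discussed in [1, 6].

The difficulty is that the greedy rule sees only the sign of a load difference. An edge whose endpoints differ greatly does not react to a small change in either load, so perturbations cannot cross it. There is also no explicit stationary law from which to read off how often this happens.

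A similar structure appears in Byzantine-resilient optimization. Dezhboro et al. [9] analyze gossip in which agents clip incoming values around their own and drop edges according to the current state. They observe that neither operation biases the network average, because each acts symmetrically on the two ends of an edge. They separately control when clipping occurs by coupling with a virtual system.

The drift of greedy allocation is exactly such a clipped gossip step, with radius one, and our analysis also has two parts. Symmetry gives estimates that hold whichever edges are dropped. Virtual systems then bound how long an edge can remain dropped.

The results are as follows, with $R=\min\{(m/n)^{1/4},\sqrt n\}$.

1. Two runs that differ by one ball can be coupled so that they differ on an interval whose length is a time-changed simple random walk (Section 3).
2. The expected gap after $m\ge n$ balls is $\Omega(R)$ (Theorem 7).
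3. For every $m\ge n$, with high probability, all adjacent loads differ by at most $\log^C n$ (Proposition 13 and Theorem 15).
4. For every $m\ge n$, the gap is at most $R\log^C n$, both with high probability and in expectation (Theorem 15).

**Related work.** The closest result is that of Alistarh, Nadiradze and Sabour [1]. They prove an $O(\sqrt n\log n)$ bound for a different, linear process in which the two endpoints average their loads. Bansal and Feldheim [6] obtain a polylogarithmic gap with a non-greedy strategy that uses the loads of distant bins. To our knowledge, no $o(n)$ long-run upper bound was known for the greedy rule itself.

Several of our tools have earlier sources. Self-centered clipping for gossip is due to He et al. [12]. The load differences form a deposition model of the bricklayers type [4], although the rates do not satisfy the condition for product stationary measures used there. In that language, our coupling is the basic coupling and the interval endpoints are second-class particles. Random-walk representations of the influence of noise on a growing surface appear in [8]. Lemma 11 is a discrete relative of the zero-number principle for parabolic equations [2]. Raising the slope to obtain domination resembles sprinkling for conservative particle systems [5].

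## 2 Problem Setting and Clipped Dynamics

This section defines the process, identifies its drift, and states the concentration inequality we use.

### 2.1 Bins and Balls

The bins are indexed by $\mathbb Z_n$, and edge $i$ joins bins $i$ and $i+1$. Each ball picks a uniform edge and joins the endpoint with the smaller load. Ties are broken by a fair coin. Let $X(m)$ be the load vector after $m$ balls, starting from empty bins. For a load vector $x$, write

$$\operatorname{gap}(x)=\max_i x_i-\min_i x_i,\qquad g_i=x_{i+1}-x_i,\qquad s_i=\operatorname{sgn}(g_i)\in\{-1,0,1\}.$$

Edge $i$ is *tied* when $g_i=0$.

We mostly work with the continuous-time process $x(t)$, in which every edge receives balls at rate one. Edge $i$ then sends balls *left*, to bin $i$, at rate $(1+s_i)/2$. It sends them *right*, to bin $i+1$, at rate $(1-s_i)/2$. The number of balls placed by time $t$ is Poisson with mean $nt$ and is independent of the sequence of states visited.

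Throughout, $n$ is sufficiently large, $c$ and $C$ are positive absolute constants that may change between occurrences, and

$$\Lambda=\log^2 n,\qquad t_*=n^{12}.$$

A family of events holds *with overwhelming probability* (w.o.p.) if its failure probabilities are uniformly $n^{-\omega(1)}$. This property survives intersections of polynomially many events.

### 2.2 Self-Centered Projection

Let $\mathcal P_i(v)$ be the point of $[x_i-1,x_i+1]$ nearest to $v$. This is the projection of [9, 12] with radius one.

**Proposition 1 (Pairwise cancellation).** *Bin $i$ receives balls at rate*

$$\lambda_i=1+\frac12\sum_{j=i\pm1}\big(\mathcal P_i(x_j)-x_i\big)=1+\frac{s_i-s_{i-1}}2\in[0,2].\tag{1}$$

*For every $\phi:\mathbb Z_n\to\mathbb R$,*

$$\sum_i\phi_i(\lambda_i-1)=-\frac12\sum_i s_i(\phi_{i+1}-\phi_i).\tag{2}$$

*Proof.* Loads are integers, so $\mathcal P_i(x_j)-x_i=\operatorname{sgn}(x_j-x_i)$. Adding the rates from edges $i$ and $i-1$ gives (1). Summation by parts gives (2). ∎

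### 2.3 Virtual Systems

**Definition 1 (Ramps).** A state of integer *slope* $K$ is a map $x:\mathbb Z\to\mathbb Z$ with $x_{i+n}=x_i+Kn$. Its differences $g_i$ are periodic, so it evolves by the same rule, with a ball in bin $i$ raising all coordinates in $i+n\mathbb Z$. The *ramp* $x^K$ is the process started from $x_i=Ki$.

The ramp $x^0$ is the original process. The law of $(x_i^K(t)-Ki)_i$ is invariant under rotation. Hence $\mathbb E g_i^K(t)=K$, and we omit the edge index in such expectations. The dynamics also commute with the reflection $x_i\mapsto x_{-i}$, which reverses the signs of the differences. In particular, $\mathbb E s^0(t)=0$.

### 2.4 Responses and Concentration

**Lemma 2 (Freedman's inequality [10], [15, Lemma 2.1]).** *Let $M$ be a square-integrable martingale with $M_0=0$, jumps of size at most $b$, and predictable quadratic variation $\langle M\rangle$. Then, for $r,v>0$,*

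$$\mathbb P\big(|M_T|\ge r,\ \langle M\rangle_T\le v\big)\le 2\exp\Big(-\frac{r^2}{2(v+br)}\Big).$$

In particular, suppose that $b=O(1)$, $v\ge1$, and $\langle M\rangle_T=O(v)$ w.o.p. Then $|M_T|\le\Lambda\sqrt v$ w.o.p.

We apply this to functionals $\Phi_T=f(x(T))+\int_0^Tk(x(t))\,dt$, where $f$ is affine, $k$ is bounded, and the initial state is fixed. Define the *response* $D_w(u,z)$ as the change in $\mathbb E\Phi_u$ when one ball is added to bin $w$ of the initial state $z$.

By the Markov property, the martingale $M_t=\mathbb E[\Phi_T\mid\mathcal F_t]-\mathbb E\Phi_T$ jumps by $D_w(T-t,x(t-))$ when bin $w$ receives a ball at time $t$. Therefore

$$\langle M\rangle_T=\int_0^T\sum_w\lambda_w(x(t))\,D_w(T-t,x(t))^2\,dt.\tag{3}$$

## 3 Properties of the Dropout Coupling

We now construct the coupling used to estimate responses.

**Definition 2 (Dropout coupling).** Consider two runs $x,x'$, possibly of different slopes. For each edge and each of its two directions, both runs place a ball together at the smaller of their two rates. The run with the larger rate also places a ball alone, at the difference of the rates. Edge $i$ is *retained* while $s_i\ne s_i'$ and *dropped* otherwise.

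Put $h=x'-x$ and $\eta=g'-g$. A dropped edge never changes $h$. Suppose that edge $i$ is retained and $\eta_i>0$. Then the following two events occur at the **same** rate $(s_i'-s_i)/2$:

- The run $x'$ alone places a ball in bin $i$. This raises $h_i$ by one and moves one unit of $\eta$ from edge $i$ to edge $i-1$.
- The run $x$ alone places a ball in bin $i+1$. This lowers $h_{i+1}$ by one and moves one unit of $\eta$ from edge $i$ to edge $i+1$.

The case $\eta_i<0$ follows by exchanging the runs.

**Proposition 3 (Monotonicity).** *The dropout coupling has the following properties.*

*(a) If $g\le g'$ initially, then $g\le g'$ at all times.*

*(b) The sum $\sum_{i\in\mathbb Z_n}|g_i'-g_i|$ never increases.*

*(c) If the slopes agree, then $\max h$ never increases and $\min h$ never decreases.*

*Proof.* Each event that changes $h$ moves a unit of $\eta$ from an edge holding a unit of that sign to an adjacent edge. This proves (a) and (b). It also moves one value of $h$ by one unit toward a different neighboring value, which proves (c). ∎

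Now let $x'$ start as $x$ plus one ball in bin $w$. By the list of events above, $h$ is always the indicator of $(a,b]+n\mathbb Z$ for integers $a,b$, starting from $a=w-1$ and $b=w$.

While its edge is retained, each endpoint jumps by $+1$ at rate $1/2$ and by $-1$ at rate $1/2$. Otherwise it stays in place. An endpoint's edge is retained whenever it is tied in $x$.

The interval is *absorbed* when $b-a\in\{0,n\}$. From then on the runs differ by a constant, and we freeze $a$ and $b$. Before absorption we call the interval *alive*.

Every jump has a fair direction given the past. The successive values of $b-a$ therefore follow a simple random walk started at $1$, which we extend by independent steps if necessary. Let $H$ be its hitting time of $\{0,n\}$. The standard gambler's ruin estimates give

$$\mathbb EH=n-1,\qquad \mathbb P(H>k)\le Ck^{-1/2}e^{-ck/n^2}\quad(k>0).\tag{4}$$

For the second bound, use the half-line survival estimate during the first $k/2$ steps and the exit estimate for $[0,n]$ during the rest.

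**Lemma 4 (Spread of one ball).** *For $j\in\mathbb Z$, let $q_t(j)=\mathbb P(a(t)<j\le b(t))$. For every initial state, $T\ge1$ and $t\le T$,*

$$\sum_jq_t(j)=1,\qquad\sum_jq_t(j)|j-w|\le C\min\{\sqrt T,n\}.\tag{5}$$

*For every integer $r\ge1$, the probability that $(a,b]$ ever contains a point at distance at least $r$ from $w$ is at most $C/r$.*

*Proof.* The first identity holds because $b-a$ is a bounded martingale. Let $\theta(t)$ count the endpoint jumps by time $t$, and put

$$Q(t)=(a(t)-a(0))^2+(b(t)-b(0))^2.$$

Then $Q-\theta$ is a martingale. Summing separately over $j<w$ and $j>w$ gives $\sum_{j\in(a,b]}|j-w|\le Q$. So the second sum in (5) is at most $\mathbb E\theta(T)$.

The total jump rate is at most $2$. Thus $\theta(T)\le\min\{H,N\}$ for a Poisson variable $N$ of mean $2T$, and by (4),

$$\mathbb E\theta(T)\le\mathbb E\min\{H,2T\}+\mathbb E|N-2T|\le C\sqrt T.$$

Also $\mathbb E\theta(T)\le\mathbb EH\le n$. This proves (5).

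Reaching distance $r$ requires $Q\ge r^2$. By optional stopping, this happens within the first $r^2$ jumps with probability at most $\mathbb E\min\{H,r^2\}/r^2\le C/r$. More than $r^2$ jumps occur with probability at most $\mathbb P(H>r^2)\le C/r$. ∎

**Remark 1 (Why symmetry matters).** Lemma 4 assumes nothing about which edges are retained. The loads decide when an endpoint moves, but they cannot influence its direction. Only the speed of absorption requires information about the loads.

**Definition 3 (Regularity).** Let $\tau\ge1$. A run is *$\tau$-regular on a time interval $I$* if every edge is tied at some moment of every window $[k\tau,(k+1)\tau]\subseteq I$ with $k\in\mathbb Z$.

**Lemma 5 (Absorption under recurrent ties).** *Add a ball to a run $x$ at time $v<t$, and put $u=t-v$. Let $\pi(v)$ be the conditional probability, given $x(v)$, that $x$ is not $\tau$-regular on $[v,t]$. Then*

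$$\mathbb P\big(\text{alive at time }t\mid x(v)\big)\le C\sqrt{\tau/u}\;e^{-cu/(\tau n^2)}+\pi(v).$$

*Proof.* By enlarging $C$, we may assume $u\ge8\tau$. There are then $N\ge u/(4\tau)$ blocks $[2k\tau,(2k+2)\tau]$ inside $[v,t]$. Call a block *successful* if the interval is already absorbed at its start, or an endpoint jumps during it, or some edge has no tie in its first half.

We claim that each block succeeds with conditional probability at least $1/6$, given the past. Suppose that the interval is alive at its start. Wait for the first moment in its first half at which an endpoint jumps or edge $a$ is tied. If there is no such moment, or if an endpoint jumps, the block succeeds.

Otherwise $a$ jumps at rate one for as long as the tie lasts. By (1), the events that change $g_a$ have total rate at most $4$. An endpoint therefore jumps within one unit of time with probability at least $(1-e^{-5})/5>1/6$. This proves the claim.

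By comparison with a binomial variable, at least $N/12$ blocks succeed except with probability $e^{-cN}$. If they do, and the run is regular, and the interval is alive at time $t$, then $H>N/12$. Now apply (4). ∎

## 4 Fluctuations under Arbitrary Dropout

The results in this section use only Lemma 4 and require no regularity.

### 4.1 Concentration of the Flux

**Lemma 6 (Flux concentration).** *For every initial state, every edge $e$ and every $T\ge1$, w.o.p.*

$$\Big|\int_0^Ts_e(t)\,dt-\mathbb E\int_0^Ts_e(t)\,dt\Big|\le\Lambda T^{3/4}.$$

*Proof.* Fix a bin $w$. Define $\psi:\mathbb Z\to\mathbb Z$ by

$$\psi(w)=0,\qquad \psi(j+1)-\psi(j)=\mathbf 1\{j\equiv e \bmod n\}.$$

Consider the sum $\sum_{j\in(a,b]}\psi(j)$. When its edge is retained, $b$ contributes drift $\frac12\mathbf 1\{b\equiv e\}$ to this sum. Likewise $a$ contributes $-\frac12\mathbf 1\{a\equiv e\}$. The total drift is thus $-(s_e'-s_e)/2$, so the response over a time $u\le T$ is

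$$D_w=\mathbb E\int_0^u(s_e'-s_e)\,dt=-2\sum_jq_u(j)\psi(j).$$

Let $r_w\in[1,n]$ be the least value of $|j-w|$ with $\psi(j)\ne0$. Then

$$|\psi(j)|\le1+|j-w|/n\qquad\text{and}\qquad|\psi(j)|\le2|j-w|/r_w.$$

By (5), $|D_w|\le C\min\{1,\sqrt T/r_w\}$. Each value of $r_w$ occurs for at most two bins, so $\sum_wD_w^2\le C\sqrt T$. The quadratic variation (3) is therefore at most $CT^{3/2}$, and Lemma 2 applies. ∎

### 4.2 Main Result: the Lower Bound

**Theorem 7 (Lower bound on the gap).** *For all $m\ge n$, we have $\mathbb E\operatorname{gap}(X(m))\ge cR$, where $R=\min\{(m/n)^{1/4},\sqrt n\}$.*

*Proof.* Put $\ell=\lfloor R^2\rfloor$. The loads can all be equal only if the last ball enters one particular bin, which has probability at most $2/n$. So the expected gap is at least $1/2$, and we may assume that $\ell$ exceeds any fixed constant.

Let $T=\lfloor\epsilon\ell^2\rfloor$ for a small constant $\epsilon\in(0,1)$. Then $1\le T\le m/n$. Condition on $X(m-nT)$ and run the continuous-time process from that state.

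Set $\phi_j=\sin(2\pi j/\ell)$ for $0\le j<\ell$ and $\phi_j=0$ on the other bins, extended periodically. Since $\phi$ sums to zero,

$$|\langle\phi,x\rangle|\le\ell\operatorname{gap}(x).\tag{6}$$

*Continuous time.* The responses of $\Phi_T=\langle\phi,x(T)\rangle$ are $D_w=\sum_jq_u(j)\phi_j$. By (5),

$$|D_w-\phi_w|\le C\sqrt T/\ell\le1/4$$

when $\epsilon$ is small enough. At least $\ell/4$ consecutive bins have $\phi_w\ge1/2$, and by (1) their rates sum to at least $\ell/4-1$. Hence $\sum_w\lambda_wD_w^2\ge c\ell$.

In the other direction, $|D_w|\le1$ always, and (5) gives $|D_w|\le C\ell/r$ at distance $r\ge1$ from the support of $\phi$. Hence $\sum_w\lambda_wD_w^2\le C\ell$.

By (3), $c\ell T\le\langle M\rangle_T\le C\ell T$. Thus $\mathbb EM_T^2\ge c\ell T$, while integrating Lemma 2 gives $\mathbb EM_T^4\le C(\ell T)^2$. Hölder's inequality yields

$$\mathbb E|\Phi_T|\ge\frac12\mathbb E|M_T|\ge\frac{(\mathbb EM_T^2)^{3/2}}{2(\mathbb EM_T^4)^{1/2}}\ge c\ell^{3/2}.$$

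*A fixed number of balls.* Let $Z_k$ be the value of $\langle\phi,x\rangle$ after $k$ further balls. Then $\Phi_T=Z_N$ for an independent Poisson variable $N$ of mean $nT$.

By (1) and (2), an increment of $Z$ has conditional mean at most $\pi/n$ in absolute value and conditional second moment at most $2\ell/n$. Consequently,

$$\mathbb E|Z_k-Z_{k'}|\le\pi|k-k'|/n+\sqrt{2\ell|k-k'|/n}.$$

Since $\mathbb E|N-nT|\le\sqrt{nT}\le n\sqrt\ell$, we obtain $\mathbb E|Z_N-Z_{nT}|\le C\ell^{3/4}$. Therefore $\mathbb E|Z_{nT}|\ge c\ell^{3/2}$, and (6) finishes the proof. ∎

## 5 Fluctuations under Recurrent Ties

We first turn regularity into a bound on the loads. We then prove weak regularity for every ramp and use it repeatedly to obtain polylogarithmic regularity for $x^0$.

### 5.1 Load Bounds on the Regularity Event

For a state of slope $K$, define the periodic vector of centered loads

$$y_j=x_j-Kj-\frac1n\sum_{i=0}^{n-1}(x_i-Ki).$$

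**Lemma 8 (Load concentration).** *Let $K\ge0$ and $1\le t\le t_*$. If $x^K$ is w.o.p. $\tau$-regular on $[0,t]$, then w.o.p.*

$$\max_j|y_j(t)|\le\Lambda\min\{(\tau t)^{1/4},(\tau n)^{1/2}\}.$$

*Proof.* Rotation invariance gives $\mathbb Ey_j(t)=0$. The response of $y_j(t)$ to a ball added in bin $w$ at time $t-u$ is

$$D_w=\mathbb E\Big[h_j(t)-\frac1n\sum_{i\in\mathbb Z_n}h_i(t)\Big].$$

The expression in brackets lies in $[-1,1]$ and vanishes after absorption. Thus $|D_w|\le\min\{1,p\}$, where $p$ is the bound of Lemma 5, which does not depend on $w$.

Lemma 4 also gives $|D_w|\le C/(1+\operatorname{dist}(w,j))$, with distance measured on the cycle. Combining the two estimates gives $\sum_wD_w^2\le Cp$. By (3),

$$\langle M\rangle_t\le C\min\{\sqrt{\tau t},\tau n\}+C\int_0^t\pi(v)\,dv.$$

The last integral has expectation at most $t_*\,n^{-\omega(1)}$. By Markov's inequality it is w.o.p. at most $1$. Apply Lemma 2 and take a union bound over $j$. ∎

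### 5.2 Flux and Ties on a Ramp

**Lemma 9 (Mean flux).** *Let $K\ge1$. For all $T>0$,*

$$\int_0^T\big(1-\mathbb Es^K(t)\big)\,dt\le\frac TK.\tag{7}$$

*For all $u\ge0$ and $T\ge400K^2$,*

$$\int_u^{u+T}\big(1-\mathbb Es^K(t)\big)\,dt\ge\frac T{112K}.\tag{8}$$

*Proof.* We suppress the superscript $K$.

*Energy.* Put $z_i=x_i-Ki-t$. By (1) and (2),

$$\frac d{dt}\,\mathbb E\sum_iz_i^2=\mathbb E\sum_i\big(2z_i(\lambda_i-1)+\lambda_i\big)=n-\mathbb E\sum_is_i(g_i-K).$$

Since $z(0)=0$, integration gives

$$\int_0^T\big(\mathbb E|g|-K\,\mathbb Es\big)\,dt\le T.$$

Using $\mathbb E|g|\ge K$ proves (7). Using $\mathbb Es\le1$ gives $\int_0^T\mathbb E|g|\,dt\le(K+1)T$.

*A bound at each time.* Let $\beta(t)=\mathbb E|g(t)-K|$. At a time $v\le t$, start a fresh ramp of slope $K$ and join it to $x$ by the dropout coupling. Proposition 3(b) and the triangle inequality give $\beta(t)\le\beta(v)+\beta(t-v)$. Averaging over $v$,

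$$\beta(t)\le\frac2t\int_0^t\beta(v)\,dv\le4K+2.$$

Hence $\mathbb E|g(t)|\le7K$. With $A=14K$, it follows that $\mathbb P(g(t)\ge A)\le1/2$ for every $t$.

*Time spent at nonpositive values.* Let $f(g)=(A-g_+)_+^2$, where $r_+=\max\{r,0\}$. This function is nonincreasing and takes values in $[0,A^2]$.

By (1), a positive difference decreases at rate at least $1$ and increases at rate at most $1$. A zero difference increases at rate at most $3/2$. The drift of $f(g)$ is therefore at least

$$2\cdot\mathbf 1\{1\le g<A\}-3A\cdot\mathbf 1\{g=0\}.$$

Its expectation is at least $1-(3A+2)\,\mathbb P(g\le0)$. Integrating gives

$$\int_u^{u+T}\mathbb P(g\le0)\,dt\ge\frac{T-A^2}{4A}\ge\frac T{8A}.$$

Since $1-\mathbb Es\ge\mathbb P(g\le0)$, this proves (8). ∎

**Corollary 10 (Ties occur).**

*(a) Let $K\ge1$, $t\ge1$, and $[u,u+T]\subseteq[0,t]$ with $T\ge500K\Lambda t^{3/4}$. Then w.o.p. every edge $e$ of $x^K$ is tied at some moment of $[u,u+T]$ and satisfies*

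$$\int_u^{u+T}(1-s_e^K)\,dt\ge\frac T{250K}.\tag{9}$$

*(b) Start from a state of slope zero with $\max_i|g_i|\le K$, where $K\ge1$ is an integer. Then w.o.p. every edge is tied at some moment within time $(500K\Lambda)^4$.*

*Proof.* (a) The hypotheses imply $t^{1/4}\ge500K$, and hence $T\ge400K^2$. Apply Lemma 6 at times $u$ and $u+T$; the first application is unnecessary if $u<1$. W.o.p. the integral in (9) is within $2\Lambda t^{3/4}\le T/(250K)$ of its mean. Together with (8), this proves (9). In particular, $g_e\le0$ at some moment of the window.

Proposition 3(a) gives $\mathbb Es^K\ge\mathbb Es^0=0$. On the same event, therefore, $\int_u^{u+T}s_e^K\,dt>-T$, so $g_e\ge0$ at some moment. Since $g_e$ changes in unit steps, it takes the value zero.

(b) By Proposition 3(a), we may couple the run with $x^K$ so that $g\le g^K$. Apply (a) with $u=0$ and $t=T=(500K\Lambda)^4$. W.o.p. each $g_e$ is nonpositive at some moment. By reflection, w.o.p. each is also nonnegative at some moment, and so it passes through zero. ∎

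### 5.3 Comparison with a Steeper Virtual System

Corollary 10(a) guarantees ties only in windows that grow with the age of the run. We remove this dependence by comparing an old ramp with a younger and steeper one.

For this purpose we use the *common-arrival coupling*, in which two runs share their edge arrivals and tie-breaking coins. If an arrival at edge $i$ goes left in $x'$ and right in $x$, then $g_i'>g_i$ just before it. The same holds with the runs exchanged.

**Lemma 11 (Excess flux orders the differences).** *Run $x$ and $x'$ under the common-arrival coupling for a finite time. Suppose that, for some $B\ge1$, $\delta\ge1$ and $c_0\in\mathbb R$:*

*(i) initially, $|x_j'-x_j-\delta j-c_0|\le B$ for all $j\in\mathbb Z$;*

*(ii) every edge sends at least $6B^2$ more balls to the right in $x$ than in $x'$.*

*Then $g_i\le g_i'+1$ for every $i$ at the final time.*

*Proof.* Let $h=x'-x$, and choose $U:\mathbb Z\to\mathbb Z$ with $U_j-U_{j-1}=h_j$.

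When an arrival at edge $j$ goes left in $x'$ and right in $x$, raise $U$ by one on $j+n\mathbb Z$. In the opposite case, lower it by one there. These updates preserve the relation between $U$ and $h$. By (ii), every $U_j$ ends at least $6B^2$ above its initial value.

Suppose that finally $g_i\ge g_i'+2$ for some $i$. Then there is an integer $p$ with $h_i>p>h_{i+1}$ at the final time. At all times, define

$$V_j=U_j-pj,\qquad S=\{j\in\mathbb Z:V_j<\kappa\},$$

where $\kappa$ is the final value of $V_i$. At the final time, $S$ contains $i-1$ and $i+1$ but not $i$. We obtain a contradiction by showing that $S$ is always an interval, possibly empty.

*Initial time.* The set $W=\{j:|\delta j+c_0-p|\le B\}$ consists of at most $2B+1$ consecutive integers. By (i), the increment $V_j-V_{j-1}=h_j-p$ is negative when $\delta j+c_0<p-B$ and positive when $\delta j+c_0>p+B$. On $W$, it has absolute value at most $2B$.

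Thus $V$ first decreases, then stays within $2B(2B+1)\le6B^2$ of its minimum, and then increases. Since $\kappa$ exceeds the final value of $V_{i-1}$, it exceeds the initial minimum of $V$ by more than $6B^2$. So $S$ contains the whole middle part and is an interval.

*Updates.* We have $V_{j+1}-2V_j+V_{j-1}=g_j'-g_j$. Hence $V_j$ can rise only when it has a strictly larger neighbor, and can fall only when it has a strictly smaller neighbor.

A site that leaves $S$ has $V_j=\kappa-1$ and a neighbor outside $S$, so it is an endpoint of $S$. A site that enters $S$ has $V_j=\kappa$ and a neighbor inside $S$. Each arrival either only removes sites or only adds them. Therefore $S$ remains an interval. ∎

**Lemma 12 (Exchanging age for slope).** *Let $K\ge1$ and $(K\Lambda)^{48}\le t\le t_*$. Put $T=t^{15/16}$. There is a coupling under which w.o.p.*

$$g_i^K(t)\le g_i^{500K}(T)+1\qquad\text{for all }i.$$

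*Proof.* Let $x=x^K$. At time $t-T$, start a fresh ramp $x'$ of slope $500K$, and use the common-arrival coupling until time $t$. We check the two hypotheses of Lemma 11.

*Initial profile.* Put $\tau=500K\Lambda t^{3/4}$, so that $\tau\le T$. By Corollary 10(a), $x$ is w.o.p. $\tau$-regular on $[0,t]$. Lemma 8 at time $t-T$ gives hypothesis (i) w.o.p., with $\delta=499K$ and $B=\Lambda(\tau t)^{1/4}$. For this value,

$$6B^2\le140K^{1/2}\Lambda^{5/2}t^{7/8}.\tag{10}$$

*Flux.* During the coupling period, (9) gives $\int(1-s_e)\ge T/(250K)$ w.o.p. Equation (7) and Lemma 6 give, w.o.p.,

$$\int(1-s_e')\le\frac T{500K}+\Lambda T^{3/4}.$$

In either run, the number of balls sent right by edge $e$ has compensator equal to half the corresponding integral. By Lemma 2, it is w.o.p. within $\Lambda\sqrt T$ of that compensator. The excess in hypothesis (ii) is therefore w.o.p. at least

$$\frac T{1000K}-3\Lambda T^{3/4}\ge\Big(\frac{K^2\Lambda^3}{1000}-3\Lambda\Big)t^{7/8},$$

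where we used $t^{1/16}\ge(K\Lambda)^3$. For large $n$, this exceeds the right side of (10). A union bound over the edges completes the proof. ∎

**Proposition 13 (No edge stays dropped for long).** *There are absolute constants $C_1,C_2$ with the following properties. For each $t\le t_*$, w.o.p.*

$$\max_i|g_i^0(t)|\le\log^{C_1}n.$$

*Moreover, $x^0$ is w.o.p. $(\log^{C_2}n)$-regular on $[0,t_*]$.*

*Proof.* By Proposition 3(a) and reflection, it suffices for the first claim to bound $\max_ig_i^1(t)$. Set

$$K_j=500^j,\qquad t_j=t^{(15/16)^j}.$$

Let $J$ be the first index with $t_J<(K_J\Lambda)^{48}$. Since $\log t_j\le e^{-j/16}\log t_*$, we have $J\le16\log\log t_*+1$. Both $K_J$ and $t_J$ are therefore at most $\log^Cn$.

Applying Lemma 12 a total of $J$ times gives, for every $r$,

$$\mathbb P\Big(\max_ig_i^1(t)>r+J\Big)\le\mathbb P\Big(\max_ig_i^{K_J}(t_J)>r\Big)+n^{-\omega(1)}.$$

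In the last ramp, each difference starts at $K_J$ and increases at rate at most $2$. A Poisson tail bound makes the right side $n^{-\omega(1)}$ for $r=K_J+4t_J+\Lambda$. This proves the first claim.

For the second, apply the first claim at the start of each window and then use Corollary 10(b). There are at most $t_*$ windows. ∎

### 5.4 Arbitrarily Long Horizons

To pass beyond time $t_*$, we need only a crude bound on how long the process remembers its initial state. Part (a) below is a standard drift argument, as in [11].

**Lemma 14 (Forgetting the initial state).**

*(a) For all $m,r\ge0$,*

$$\mathbb P\big(\operatorname{gap}(X(m))>r\big)\le32n^3e^{-r/(8n^{3/2})}.$$

*The same bound holds for $x^0(t)$ at every time.*

*(b) From any state of slope zero and gap at most $n^2$, the law of $g(t_*)$ is within total variation distance $n^{-\omega(1)}$ of the law of $g^0(t_*)$.*

*Proof.* (a) Let $Y=\|y\|_2$, so that $Y/\sqrt n\le\operatorname{gap}\le2Y$. One ball changes $Y$ by at most $1$. A ball in bin $w$ changes $Y^2$ by $2y_w+1-1/n$. By (2) and the inequality $\sum_i|g_i|\ge2\operatorname{gap}$, the conditional mean change in $Y^2$ is at most

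$$1-\frac1n\sum_i|g_i|\le1-2Yn^{-3/2}.$$

Put $\gamma=n^{-3/2}/4$. When $Y\ge n^{3/2}$, concavity of the square root shows that the conditional mean change in $Y$ is at most $-2\gamma$. When $Y<n^{3/2}$, the next value of $e^{\gamma Y}$ is at most $2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$\mathbb Ee^{\gamma Y_{m+1}}\le(1-\gamma^2)\,\mathbb Ee^{\gamma Y_m}+2.$$

Hence $\mathbb Ee^{\gamma Y_m}\le2/\gamma^2=32n^3$, and Markov's inequality gives the bound. Averaging over the number of balls gives the continuous-time version.

(b) After subtracting a constant, the initial state lies in $\{0,\dots,n^2\}^n$. Join it to the empty state by at most $n^3$ single-ball additions within this set.

By Proposition 3(c), a run $x$ from any state on this path can be coupled so that $x^0\le x\le x^0+n^2$. By (a), its gap at each fixed time is w.o.p. at most $2n^2$. Since $(1000n^2\Lambda)^4\le n^9$, Corollary 10(b) shows that it is w.o.p. $n^9$-regular on $[0,t_*]$.

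Apply Lemma 5 with $\tau=n^9$ and $u=t_*$. Runs from consecutive states of the path have the same differences at time $t_*$, except with probability $Ce^{-cn}+n^{-\omega(1)}$. Sum these total variation bounds along the path. ∎

### 5.5 Main Result: the Gap of Greedy Allocation

**Theorem 15 (Gap on the cycle).** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $n$ and all $m\ge n$. Let $R=\min\{(m/n)^{1/4},\sqrt n\}$. With probability $1-n^{-\omega(1)}$, uniformly in $m$,*

$$\operatorname{gap}(X(m))\le R\log^Cn\qquad\text{and}\qquad\max_i|X_{i+1}(m)-X_i(m)|\le\log^Cn.\tag{11}$$

*Moreover,*

$$cR\le\mathbb E\operatorname{gap}(X(m))\le R\log^Cn.$$

*Proof.* By Proposition 13 and Lemma 8, for each $1\le t\le t_*$ we have w.o.p.

$$\operatorname{gap}(x^0(t))\le\min\{t^{1/4},\sqrt n\}\log^Cn,\qquad\max_i|g_i^0(t)|\le\log^Cn.\tag{12}$$

If $m\le nt_*$, take $t=m/n$ and condition on exactly $m$ arrivals by time $t$. This event has probability at least $c/\sqrt m\ge n^{-7}$, and conditionally $x^0(t)$ has the law of $X(m)$. This proves (11).

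If $m>nt_*$, then $R=\sqrt n$. By Lemma 14(a), the state $X(m-nt_*)$ w.o.p. has gap at most $n^2$. Both inequalities in (12) depend only on the differences $g$. By Lemma 14(b), they therefore hold w.o.p. at time $t_*$ for a run from any such state. Conditioning on exactly $nt_*$ arrivals again proves (11).

Finally, Lemma 14(a) bounds $\mathbb E\operatorname{gap}(X(m))^2$ by a polynomial in $n$, uniformly in $m$. By Cauchy–Schwarz, the failure event of (11) contributes $o(1)$ to the expected gap. Enlarging $C$ gives the upper bound in expectation. The lower bound is Theorem 7. ∎

**Remark 2 (Reading Theorem 15).** Up to logarithmic factors, the gap grows as the fourth root of the average load until about $n^3$ balls have arrived. It then stays at $\sqrt n$. Adjacent bins remain nearly balanced at each of these times, so the gap builds up over long stretches of the cycle.

## 6 Discussion and Conclusion

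We determined the growth and saturation exponents of greedy allocation on the cycle. Pairwise cancellation, which also appears in [9], makes the effect of an extra ball a martingale, whatever the loads are. This gives flux concentration and the lower bound. The upper bound also needs frequent ties, which follow from $O(\log\log n)$ comparisons with progressively younger and steeper systems. No step uses a formula for the stationary law.

**Limitations and future directions.** The exact estimate $\Theta(\sqrt n)$ is not proved here. Our upper bound loses a large, unoptimized power of $\log n$, mainly because each comparison multiplies the slope by a constant and Lemma 5 charges every jump the longest waiting time. The dropout coupling is defined on any graph, and the total discrepancy remains a martingale there. However, the interval description and Lemma 11 are one-dimensional, so higher-dimensional tori require further arguments.
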